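# Equilibrium via Projection: A Short Solution of the SPRIG Claimer–Skeptic Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a proof is too long to be checked in full, its author and a critic can be made to bet on it. The SPRIG protocol of Carré, Gabriel, Hongler, Lacerda and Capano organizes such bets. Their main theorem asserts that a two-round model of the protocol has a unique Perfect Bayesian Equilibrium, which is of one of three types.

In this paper, we solve the model by a single chain of equivalences, for positive stakes and bounties and a positive benefit from immediate acceptance. The claimer's entry threshold is the projection of an explicit number onto an explicit interval, and the position of that number determines the type. No type has to be constructed or excluded separately.

The argument lists all equilibria. It thereby corrects the original statement: under the assumptions above, uniqueness fails on two explicit hypersurfaces of parameters and holds everywhere else.

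## 1. Introduction

### 1.1. Proofs, Stakes, and Bounties

A written proof leaves out steps, and its reader must decide which omissions to accept. In the SPRIG protocol [CGHLC21], this decision has a price. An author backs her proof with a stake, and a reader who wants more detail backs his question with a bounty. If neither gives way within a fixed number of rounds, a computer settles the disputed step.

A proof may thus be accepted because it is right, or because questioning it was too expensive. Telling these apart requires knowing how rational agents behave.

### 1.2. The Equilibrium Theorem

Carré et al. study a two-round game between Claimer (she) and Skeptic (he). They find that Claimer enters when her confidence exceeds a threshold, and that Skeptic questions her always, sometimes, or never, depending on the parameters [CGHLC21, Section 4.2].

Their proof solves the last round and tabulates its payoffs in two regimes. It then derives an existence criterion for each of the three types and argues that the types exclude one another. Finally, an infimum argument produces an equilibrium of the first type when the other two are absent. We know of no other proof. Our comparisons refer to the arXiv version; we have not consulted the journal article [CGHLC24].

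Two observations remove most of this work.

- Skeptic never strictly prefers to ask his second question. His first question can therefore be valued as if he planned to concede after a reply. One identity then replaces the table of payoffs.
- Let $s$ be the entry threshold at which the first question breaks even. If Claimer's threshold is below $s$, Skeptic always asks, which drives the threshold to its largest possible value $c$. If it is above $s$, he never asks, which drives it to $0$. Hence the threshold is the point of $[0,c]$ nearest to $s$.

The second observation replaces the three existence criteria, the exclusion arguments and the infimum argument.

### 1.3. Bluffing, Inspection, and Projections

The ingredients are classical. The last round is a bluffing game, like the basic endgame of poker [FeFe07] or the tax compliance game [GRW86], and we solve it by the usual indifference reasoning. Rewriting complementarity conditions as a projection is standard in optimization; see [Eave71].

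The model, the three types, the backward order of analysis and the indifference equations are due to [CGHLC21]. Our contribution is the shorter argument, the single formula for the threshold, and the exact range of uniqueness.

### 1.4. Outline

- In Section 2.1, the game is defined.
- In Section 2.2, its solution is stated.
- In Section 2.3, the exceptions to uniqueness are discussed.
- In the Appendix, the complete proof is given. It relies on no outside result.

## 2. Equilibrium Analysis

### 2.1. Model Setup

Claimer holds a claim of proof, which is valid ($X=1$) or invalid ($X=0$). She privately observes a signal $P$, uniform on $[0,1]$, with $\mathbb P(X=1\mid P)=P$. Play then proceeds as follows.

1. Claimer may post the claim.
2. If she posts, Skeptic may challenge it.
3. If he challenges, Claimer learns $X$ and may reply.
4. If she replies, Skeptic may concede or challenge again. A second challenge reveals $X$.

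Both players maximize their expected payoffs.

| Outcome | Claimer | Skeptic |
|---|---|---|
| No post | $0$ | $0$ |
| Post, no challenge | $B_2$ | $0$ |
| Challenge, no reply | $-\sigma_2$ | $\sigma_2$ |
| Reply, Skeptic concedes | $B_1+\beta_1$ | $-\beta_1$ |
| Second challenge, $X=1$ | $B_0+\beta_0+\beta_1$ | $-\beta_0-\beta_1$ |
| Second challenge, $X=0$ | $-\sigma_1-\sigma_2$ | $\sigma_1+\sigma_2$ |

The stakes $\sigma_1,\sigma_2$ and the bounties $\beta_0,\beta_1$ are positive. The private benefits satisfy $B_0,B_1\ge0$ and $B_2>0$. The case $B_2=0$ is the subject of Remark 3.

In a Perfect Bayesian Equilibrium (PBE) [FuTi91], play is optimal at every decision point. Skeptic's beliefs are derived from Claimer's strategy by Bayes' rule whenever possible. As in [CGHLC21], this also applies after a first challenge that he was not expected to make.

We write $q_2$ and $q_1$ for the probabilities with which Skeptic challenges the post and the reply. We write $p$ for the probability of a reply, given that an invalid claim has been posted and challenged.

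Uniqueness refers to Claimer's entry threshold together with $(p,q_1,q_2)$, as in the original statement. We thus disregard her action when $P$ equals the threshold. We also disregard how the average $p$ is distributed over signals, since $P$ has no effect on payoffs once $X$ is known.

### 2.2. Model Solution

Skeptic's incentives are described by the constants

$$
\rho_1=\frac{\beta_0}{\sigma_1+\sigma_2+\beta_1},\qquad
\rho_2=\frac{\beta_1+(\sigma_2+\beta_1)\rho_1}{\sigma_2},\qquad
s=\frac{1-\rho_2}{1+\rho_2},
$$

and Claimer's by

$$
\bar q=\frac{B_1+\beta_1+\sigma_2}{B_1+\beta_1+\sigma_2+\sigma_1},\qquad
W=\beta_1+(1-\bar q)B_1+\bar q(B_0+\beta_0),\qquad
c=\frac{\sigma_2}{\sigma_2+W}.
$$

Note that $0<\rho_1<\rho_2$ and $\bar q,c\in(0,1)$. On $[0,c]$, the function

$$
Q(t)=\frac{B_2}{B_2+\sigma_2(1-t/c)}
$$

increases strictly and continuously from $Q(0)>0$ to $Q(c)=1$.

**Proposition 1.** *Let $\sigma_1,\sigma_2,\beta_0,\beta_1,B_2>0$ and $B_0,B_1\ge0$. The PBEs are exactly the following profiles. Claimer posts if and only if $P\ge\pi^*$, where*

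$$
\pi^*=\max\{0,\min\{s,c\}\}\in[0,1),
$$

*she always replies when $X=1$, and:*

- ***Type 1*** *($s\ge c$). Skeptic always challenges the post, so $q_2=1$. Afterwards,*
$$
p=\rho_1\frac{1+\pi^*}{1-\pi^*}\in(0,1),\qquad q_1=\bar q .
$$
- ***Type 2*** *($0<s<c$). We have $q_2=Q(s)\in(0,1)$, and $p,q_1$ are given by the formulas of Type 1.*
- ***Type 3*** *($s<0$). We have $\pi^*=0$ and $q_2=0$. Off the path of play, $p=\min\{1,\rho_1\}$. The probability $q_1$ is $\bar q$ if $\rho_1<1$, is $0$ if $\rho_1>1$, and is arbitrary in $[0,\bar q]$ if $\rho_1=1$.*

*On the boundary $s=0$, we have $\pi^*=0$, $p=\rho_1$ and $q_1=\bar q$, while $q_2$ is arbitrary in $[0,Q(0)]$. Play is then of Type 3 if $q_2=0$, and of Type 2 otherwise.*

*In particular, a PBE always exists, and it is unique if and only if $\rho_1\ne1$ and $\rho_2\ne1$.*

The proof is in the Appendix.

### 2.3. Discussion of the Exceptional Parameters

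The original statement asserts uniqueness without exception. Proposition 1 departs from it only at parameters where that assertion is false.

*Remark 2.* When $\rho_1=1$, the equilibria differ only off the path of play. When $\rho_2=1$, their outcomes differ. The latter occurs within the numerical example of [CGHLC21, Section 4.4], where $\sigma_1=\beta_0=\beta_1=5$, $B_2=10$ and $\sigma_2$ varies. At $\sigma_2=5\sqrt3$ we get $\rho_1=2-\sqrt3$ and $\rho_2=1$, so every $q_2\in[0,4-2\sqrt3]$ arises in equilibrium.

*Remark 3.* The setup of [CGHLC21] allows $B_2=0$, but the uniqueness proof there uses $B_2>0$. This assumption is necessary. Let $B_2=0$, and let Claimer use any threshold $t$ with $\max\{0,s\}<t<1$. Put $x=(1-t)/(1+t)$, so that $x<\rho_2$. Let valid claims always be defended, and choose $p,q_1$ as in (A.2) below.

Steps 1 and 2 of the Appendix do not involve $B_2$, and they show that $q_2=0$ is optimal. Posting then yields $0$, so Claimer's threshold is optimal too. We obtain a continuum of equilibria, none of which is of the three types.

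## 3. Conclusion

The type of equilibrium is decided by comparing two numbers. One is the entry threshold $s$ at which Skeptic's first challenge breaks even. The other is the threshold $c$ that Claimer adopts when that challenge is certain. Projecting $s$ onto $[0,c]$ gives existence, the classification and the exact range of uniqueness at once.

## Appendix: Proof of Proposition 1

Say that $a$ *follows* $g$ if $a\in[0,1]$, with $a=1$ when $g>0$ and $a=0$ when $g<0$. A choice between two actions is optimal exactly when the probability of the first follows its expected gain over the second.

A valid claim is always defended, since replying pays at least $\beta_1>-\sigma_2$. Posting is therefore worth at least $(1-q_2)B_2+q_2\big(P\beta_1-(1-P)\sigma_2\big)$, which is positive for $P$ near $1$. Hence Bayes' rule applies at both of Skeptic's moves. His odds against the claim are

$$
x=\frac{\mathbb P(\text{post},\,X=0)}{\mathbb P(\text{post},\,X=1)}\in(0,\infty)
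$$

after a post, and $px$ after a reply. We now replace each remaining optimality condition by an equivalent one, given those already treated.

**Step 1: The last round.** Compared with conceding, a second challenge gains $\sigma_1+\sigma_2+\beta_1$ against an invalid claim and loses $\beta_0$ against a valid one. Compared with giving up, defending an invalid claim gains $B_1+\beta_1+\sigma_2$ if Skeptic concedes and loses $\sigma_1$ otherwise. So the last round is played optimally if and only if

$$
q_1\text{ follows }px-\rho_1,\qquad p\text{ follows }\bar q-q_1. \tag{A.1}
$$

If $px>\rho_1$, then $q_1=1$ and so $p=0$, which is absurd. If $px<\rho_1$, then $q_1=0$ and so $p=1$. Thus $px=\min\{x,\rho_1\}$. Substituting this back shows that (A.1) is equivalent to

$$
px=\min\{x,\rho_1\},\qquad
\begin{cases}
q_1=\bar q&\text{if }x>\rho_1,\\
q_1\in[0,\bar q]&\text{if }x=\rho_1,\\
q_1=0&\text{if }x<\rho_1.
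\end{cases}
\tag{A.2}
$$

**Step 2: The first challenge.** Since $px\le\rho_1$, conceding after a reply is optimal. The value of the first challenge, multiplied by $1+x$, is therefore

$$
\begin{aligned}
-\beta_1+x\big((1-p)\sigma_2-p\beta_1\big)
&=\sigma_2x-\beta_1-(\sigma_2+\beta_1)\min\{x,\rho_1\}\\
&=\max\{-\beta_1(1+x),\ \sigma_2(x-\rho_2)\}.
\end{aligned}
$$

The first entry of the maximum is negative. So $q_2$ is optimal if and only if

$$
q_2\text{ follows }x-\rho_2. \tag{A.3}
$$

**Step 3: Entry.** If $q_2>0$, then $x\ge\rho_2>\rho_1$, so $q_1=\bar q$. A challenged Claimer then expects $W$ if $X=1$ and $-\sigma_2$ if $X=0$. Whether or not $q_2>0$, posting is thus worth

$$
(1-q_2)B_2+q_2\big(PW-(1-P)\sigma_2\big)=(1-q_2)B_2+q_2\sigma_2(P/c-1).
$$

This is positive for $P>c$, and equals $B_2\big(1-q_2/Q(P)\big)$ for $P\le c$. So entry is optimal if and only if Claimer uses the threshold $t\in[0,c]$ given by

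$$
t=0\ \text{ if }q_2\le Q(0),\qquad Q(t)=q_2\ \text{ otherwise}. \tag{A.4}
$$

**Step 4: Projection.** A threshold $t$ produces the odds

$$
x=\frac{\int_t^1(1-u)\,du}{\int_t^1u\,du}=\frac{1-t}{1+t},
$$

so (A.3) says that $q_2$ follows $s-t$. Together with (A.4), this gives

$$
t<s\ \Rightarrow\ q_2=1\ \Rightarrow\ t=c,
\qquad\qquad
t>s\ \Rightarrow\ q_2=0\ \Rightarrow\ t=0.
$$

Hence $t=\max\{0,\min\{s,c\}\}=\pi^*$. Conversely, at $t=\pi^*$, conditions (A.3) and (A.4) hold exactly when

$$
q_2=Q(\pi^*)\ \text{ if }s>0,\qquad
q_2\in[0,Q(0)]\ \text{ if }s=0,\qquad
q_2=0\ \text{ if }s<0.
$$

Finally, (A.2) gives the stated values of $p$ and $q_1$: if $s\ge0$ then $\pi^*\le s$, so $x\ge\rho_2>\rho_1$, while if $s\le0$ then $x=1$.

Every step was an equivalence, so the listed profiles are PBEs and there are no others. A probability is left free only when $s=0$, that is $\rho_2=1$, or when $\rho_1=1$, which itself forces $s<0$. ∎
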